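# THE RESTRICTED LAGRANGEAN OF THE TRAVELING SALESMAN PROBLEM IS HARD TO APPROXIMATE

Claude

*Autonomous unpublished manuscript*

## Abstract

Balas and Christofides bound the traveling salesman problem by means of Lagrange multipliers that must leave a given optimal assignment optimal. Without this restriction, the best multipliers for the subtour inequalities can be found in polynomial time. We show that with it, the best bound is NP-hard to approximate within $n^{1-\varepsilon}$ for every $\varepsilon>0$, even for costs in $\{0,1,2\}$ that satisfy the triangle inequality. In fact it is NP-hard to tell whether restricted multipliers can close nearly all of the gap between assignment and tour, or none of it. Adding comb and clique tree inequalities does not change this. Under the triangle inequality a factor of $n/2+1$ can be attained, so the exponent is best possible. For symmetric costs with the triangle inequality, and with either the assignment or the 2-matching problem as the basic relaxation, approximation within any constant factor is NP-hard.

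## 1. Outline of the Results

Let $c_{ij}\ge 0$ be costs on the arcs of the complete directed graph on a set $N$ of $n\ge3$ nodes. Write $x(S,T)$ for the sum of $x_{ij}$ over the arcs with $i\in S$, $j\in T$, and put $x[S]=x(S,N\setminus S)$. The traveling salesman problem (TSP) asks for the minimum of $cx$ over the 0-1 vectors satisfying

$$\sum_{j}x_{ij}=\sum_{j}x_{ji}=1,\qquad i\in N,\tag{1}$$

$$x[S]\ge1,\qquad \emptyset\ne S\subsetneq N.\tag{2}$$

Omitting the subtour inequalities (2) gives the assignment problem AP. Keeping them, and replacing the 0-1 condition by $x\geq0$, gives a linear program LP whose value is the Held–Karp bound. The value of a problem $P$ is written $v(P)$.

Let an optimal assignment $\bar x$ be given. For $w\ge0$ define

$$L_w(x)=cx+\sum_S w_S(1-x[S]).$$

Call $w$ *admissible* if $\bar x$ minimizes $L_w$ over all assignments. The *restricted Lagrangean* RL is the problem of maximizing the bound $L_w(\bar x)$ over the admissible $w$. Thus

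$$v(AP)\le v(RL)\le v(LP)\le v(TSP).$$

Balas and Christofides [1] introduced the restriction so that the assignment problem need not be solved again as $w$ changes. They construct admissible multipliers by six polynomial procedures. Modulo (1), all the inequalities they use are sums of inequalities (2), so their bounds are at most $v(RL)$. We ask how close to $v(RL)$ any polynomial procedure can come, and obtain the following answers.

(a) For every $\varepsilon>0$ it is NP-hard to distinguish $v(RL)=v(AP)$ from $v(RL)\ge(1-o(1))v(TSP)$. This holds for problems that satisfy the triangle inequality and have $v(TSP)\ge n^{1-\varepsilon}v(AP)$ (Proposition 5).

(b) Under the triangle inequality, a polynomial procedure comes within a factor $n/2+1$ of $v(RL)$. For arbitrary costs, optimal admissible multipliers can be found in polynomial time whenever $v(RL)=v(LP)$ (Propositions 6 and 7). Unless P = NP, therefore, the exponent in (a) is best possible and the $o(1)$ cannot be dropped.

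(c) For symmetric costs with the triangle inequality, and every $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish $v(RL)\le\varepsilon\, v(TSP)$ from $v(RL)\ge(1-\varepsilon)v(TSP)$. The same holds for the 2-matching version proposed in section 6 of [1] (Proposition 10).

These are worst-case statements about the bound. They do not concern branching, or the random problems tested in [1].

Define the *level* of $S$ to be $\bar x[S]$, and let $RL_k$ be RL with only the sets of level at most $k$ allowed. Our estimates rest on the following form of duality.

**Proposition 1.** (i) $v(RL)$ is the minimum of $cx$ subject to (1), (2) and

$$x_{ij}\ge0\quad\text{whenever }\bar x_{ij}=0.\tag{3}$$

The same holds if (2) is replaced, here and in RL, by any finite family of inequalities valid for all tours.

(ii) Let $\mathcal S$ be a list of nonempty proper subsets of $N$, and suppose that

$$u_i+v_j-|\{S\in\mathcal S: i,j\in S\}|\le c_{ij}\tag{4}$$

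for all arcs, with equality on those of $\bar x$. Then unit multipliers on the members of $\mathcal S$ are admissible, and give the bound

$$\sum_i(u_i+v_i)-\sum_{S\in\mathcal S}(|S|-1).\tag{5}$$

*Proof.* By complementary slackness, $w\geq 0$ is admissible if and only if there are $u,v$ with

$$u_i+v_j+\sum_{S:\,i\in S,\,j\notin S}w_S\le c_{ij}$$

for all arcs and with equality on those of $\bar x$. The bound is then $\sum_i(u_i+v_i)+\sum_Sw_S$. Hence RL is a linear program, and its dual is the program in (i). The argument is the same for other families.

Under (1) we have $x[S]=|S|-x(S,S)$. In case (ii), therefore, $L_w(x)$ equals (5) plus the sum of the slacks of (4) weighted by $x$. ‖

Thus the restriction frees the arcs of $\bar x$ from their sign constraints. McCormick, Rao and Rinaldi [8] classified cut problems by sign pattern, and showed that a large matching of edges with the unfavorable sign makes them NP-hard. This suggests that the program in (i) is hard to separate. It does not settle the complexity of RL, where only objectives minimized by $\bar x$ occur, and it gives no approximation gap. Fischetti and Toth [5] compared the procedures of [1] with their additive bounds. We know of no earlier hardness result for RL itself.

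Our reductions start from the coloring theorems of Feige and Kilian [4], Zuckerman [11], and Feige, Halldórsson, Kortsarz and Srinivasan [3]. These are stated where they are used.

## 2. Encoding Boolean Terms

Let $H$ be a set of $h$ Boolean variables. A *term* is a pair $(X,Y)$ of disjoint subsets of $H$, and its variables are those in $X\cup Y$. A truth assignment $E\subseteq H$ *satisfies* the term if $X\subseteq E$ and $Y\cap E=\emptyset$.

Consider a list of $m$ terms $(X_j,Y_j)$, $j\in J$, with repetitions allowed. We assume that

- $J$ is partitioned into pairs $\{j,j'\}$ with $(X_{j'},Y_{j'})=(Y_j,X_j)$;
- $|X_j|,|Y_j|\ge2$, and every variable occurs in some term;
- any two terms have at least two variables in common.

Let $g$ be the number of distinct terms, and $\ell$ the least number of variables in a term. Let $\sigma$ be the largest number of indices $j$ whose terms are satisfied by one truth assignment.

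**2.1. The construction.** There are two nodes $s_e,t_e$ for each $e\in H$. For each $j\in J$ there are three *blocks* $P_j,Q_j,R_j$, each of $b=32h$ nodes. Thus $n=2h+96hm$.

Let $\preceq$ be the smallest reflexive and transitive relation under which the nodes of each block are equivalent and

$$P_j\preceq Q_j\preceq R_j,\qquad P_j\preceq R_{j'},\qquad s_e\preceq P_j\ \ (e\in X_j),\qquad R_j\preceq t_e\ \ (e\in Y_j).$$

For $e\in X_j$ we have $s_e\preceq P_j\preceq R_{j'}\preceq t_e$. Hence $s_e\preceq t_e$ for every $e$.

Set $c_{pq}=0$ if $p\preceq q$. Otherwise set $c_{pq}=1$ if $p\preceq R_i$ and $P_j\preceq q$ for some indices $i,j$ carrying the same term. All other arcs cost 2. Let $\bar x$ consist of the subtours $(s_e,t_e)$ and one subtour through each block.

**Proposition 2.** The costs satisfy the triangle inequality, $\bar x$ is an optimal assignment, and

$$v(AP)=2h,\qquad m\le v(LP)\le v(TSP)\le m+g+2h.$$

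*Proof.* The inequality $c_{pr}\le c_{pq}+c_{qr}$ follows from transitivity if its right side is 0 or 1, and is trivial otherwise. Every arc leaving a node $t_e$ costs 2, and the other arcs of $\bar x$ cost 0. So $\bar x$ is optimal, with value $2h$.

Let $x$ be feasible for LP, and let $U$ consist of all the blocks $R_j$ and all the nodes $t_e$. An arc costs at least 1 if it leaves $U$, or if it leaves some $Q_j$ without entering $U$. Since $x[U]=x(N\setminus U,U)\ge\sum_jx(Q_j,U)$, we get $cx\ge\sum_jx[Q_j]\ge m$.

For a tour, traverse the chains $P_j,Q_j,R_j$ one after another, taking copies of the same term consecutively, and then traverse the pairs $s_e,t_e$. This costs at most $m+g+2h$. ‖

**2.2. Multipliers from truth assignments.** If a few truth assignments satisfy all the terms between them, the restricted bound is strong.

**Proposition 3.** If every term is satisfied by one of $E_1,\dots,E_K$, then

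$$v(RL)\ge v(RL_h)\ge 2h+m-K(h-1).$$

*Proof.* Let $J_a$ be the set of $j$ for which $E_a$ is the first of these assignments to satisfy the $j$th term. Define

$$S_a=\{s_e:e\in E_a\}\cup\{t_e:e\notin E_a\}\cup\bigcup_{j\in J_a}(P_j\cup Q_j\cup R_j).$$

Let $\mathcal S$ consist of the sets $S_a$, which have level $h$, and the blocks $Q_j$, which have level 0. Put $u_p=1$ on the blocks $Q_j,R_j$ and the nodes $t_e$. Put $v_q=1$ on the blocks $P_j,Q_j$ and the nodes $s_e$. All other components are 0.

Then (4) holds with equality inside each block. It also holds with equality on $(s_e,t_e)$ and $(t_e,s_e)$, since no member of $\mathcal S$ contains both ends. It is trivial for arcs of cost 2. Two cases remain for an arc $(p,q)$ that is not inside a block.

If $c_{pq}=1$, we need only consider $u_p=v_q=1$. Then $p\in Q_i\cup R_i$ and $q\in P_j\cup Q_j$, where $i,j$ carry the same term. So $p,q$ lie in a common $S_a$.

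Now let $c_{pq}=0$. If $u_p=1$, then $p\in Q_j\cup R_j$ for some $j$, and either $q\in R_j$ or $q=t_e$ with $e\in Y_j$. If $v_q=1$, then $q\in P_j\cup Q_j$ for some $j$, and either $p\in P_j$ or $p=s_e$ with $e\in X_j$. In both situations $u_p+v_q=1$, and $p,q$ lie in a common $S_a$.

Thus (4) holds, and the bound (5) is

$$(2h+4mb)-\bigl(K(h-1)+3mb\bigr)-m(b-1)=2h+m-K(h-1).\quad\|$$

**2.3. A solution with negative components.** If no truth assignment satisfies many terms, the restricted bound does not rise above $v(AP)$. We show this by means of Proposition 1(i).

**Proposition 4.** There is a vector $\hat x$ satisfying (1), (3) and $c\hat x=2h$, with the following property. If $2\le|S|\le n-2$, and if either $\ell\ge2\sigma+2$ or $S$ has level less than $\ell$, then $\hat x[S]\ge3/2$.

*Proof.* First shrink each block to a single node. Write $\langle\cdot\rangle$ for the arc incidence vector of a walk, and define

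$$d_{je}=\langle s_e,P_j,R_{j'},t_e\rangle-\langle s_e,t_e\rangle,\qquad e\in X_j,$$

$$f_j=\langle P_j,Q_j,R_j\rangle+\langle P_{j'},Q_{j'},R_{j'}\rangle-\langle P_j,R_{j'}\rangle-\langle P_{j'},R_j\rangle,$$

$$z_j=f_j+\sum_{e\in X_j}d_{je}+\sum_{e\in Y_j}d_{j'e}.$$

Then $z_j=z_{j'}$. Counting each pair once, put

$$y=\sum_{e\in H}\langle s_e,t_e,s_e\rangle+2\sum_{\{j,j'\}}z_j.$$

The arc $(P_j,R_{j'})$ carries $2(|X_j|-1)>0$, so $y$ is negative only on the arcs $(s_e,t_e)$. At $s_e$ and $t_e$, inflow and outflow both equal 1. At a block $U$ they have a common value $D_U\le2h$. All arcs used have cost 0, except for the arcs $(t_e,s_e)$, which carry 1. So $y$ has cost $2h$.

Let $S$ be a nonempty proper subset of the shrunken graph. Call $e$ *forward* if $s_e\in S$ and $t_e\notin S$, *backward* if $t_e\in S$ and $s_e\notin S$, and *split* in either case. Let $\kappa$ be the number of split variables, so that

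$$y[S]=\kappa+2\sum_{\{j,j'\}} z_j[S].\tag{6}$$

Assume that $\ell\ge2\sigma+2$ or $\kappa<\ell$. We claim that $y[S]\ge2$, unless $S$ or its complement is a single node $s_e$ or $t_e$, in which case $y[S]=1$.

Each $d_{je}[S]$ is a nonnegative integer, because a walk from $S$ to its complement must leave $S$. Let $\pi,\pi',\rho,\rho'\in\{0,1\}$ indicate whether $P_j,P_{j'},R_j,R_{j'}$ belong to $S$. For the same reason,

$$f_j[S]\ge\pi(1-\rho)+\pi'(1-\rho')-\pi(1-\rho')-\pi'(1-\rho)=-(\pi-\pi')(\rho-\rho').$$

Hence $f_j[S]\ge-1$. Suppose equality holds. After exchanging $j$ and $j'$ if necessary, we have $P_j,R_j\in S$ and $P_{j'},R_{j'}\notin S$. Inspection then gives

$$d_{je}[S]=\begin{cases}0&e\text{ forward}\\1&\text{otherwise}\end{cases}\ \ (e\in X_j),\qquad d_{j'e}[S]=\begin{cases}0&e\text{ backward}\\1&\text{otherwise}\end{cases}\ \ (e\in Y_j).\tag{7}$$

Call $j$ *active* if all of $X_j$ is forward and all of $Y_j$ is backward. We have shown that $z_j[S]\ge-1$ always, and that $z_j[S]\ge0$ unless $j$ or $j'$ is active. The set of forward variables satisfies every active term, so at most $\sigma$ indices are active.

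If some index is active, then $\kappa\ge\ell$. Our assumption then forces $\ell\ge2\sigma+2$, and (6) gives $y[S]\ge2$. If no index is active, (6) gives $y[S]\ge2$ unless $\kappa\le1$ and all $z_j[S]=0$.

Consider this last case. By (7), $f_j[S]=-1$ would imply $z_j[S]>0$, since at least three variables of the term are unsplit. So all $f_j[S]$ and all $d_{je}[S]$ vanish. For unsplit $e\in X_j$, this puts $s_e,P_j,R_{j'},t_e$ on one side of the cut. Both $X_j$ and $X_{j'}$ contain an unsplit variable, so neither $(P_j,R_{j'})$ nor $(P_{j'},R_j)$ crosses the cut. Therefore $f_j[S]$ counts the departures from $S$ of the closed walk

$$P_j,Q_j,R_j,P_{j'},Q_{j'},R_{j'},P_j.$$

There are no such departures, so these six blocks lie on one side, together with the nodes of their unsplit variables. Any two terms share an unsplit variable. Hence all nodes lie on one side, apart from one node of a split variable. This proves the claim.

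Now expand the blocks. Spread the value of $y$ on each arc evenly over the arcs it represents, and give each arc inside a block $U$ the value $(1-D_U/b)/(b-1)$. The resulting $\hat x$ satisfies (1) and (3), and has cost $2h$.

Let $S$ be as in the Proposition. Obtain $S^*$ by moving each block $U$ entirely to the side that holds most of it, breaking ties arbitrarily. Let $q_U\le b/2$ be the number of nodes of $U$ that are moved. The number of split variables is unchanged and is at most the level of $S$. So the claim applies to $S^*$, unless $S^*$ is $\emptyset$ or $N$, where $y[S^*]=0$.

By (1), $\hat x[S]$ is half the total value of the arcs crossing the cut in either direction. The arcs joining the moved nodes of $U$ to nodes outside $U$ are nonnegative, with total value $2q_UD_U/b$. Since $D_U/b\le1/16$,

$$\hat x[S]-y[S^*]\ \ge\ \sum_U\left(q_U(b-q_U)\frac{1-D_U/b}{b-1}-\frac{q_UD_U}{b}\right)\ \ge\ \sum_Uq_U\left(\frac78-\frac{q_U}{b}\right).$$

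A summand on the right is at least $3/4$ if $q_U=1$. By concavity it is at least $3/2$ if $2\le q_U\le b/2$.

If two or more nodes are moved, it follows that $\hat x[S]\ge3/2$. If exactly one is moved, then $S^*$ is nonempty and proper, and $\hat x[S]\ge1+3/4$. If none is moved, the claim gives $\hat x[S]\ge2$. ‖

For $|S|=1$ and $|S|=n-1$, inequality (2) follows from (1). Thus we always have $v(RL_{\ell-1})=v(AP)$, and we have $v(RL)=v(AP)$ if $\ell\ge2\sigma+2$.

**2.4. Example.** Let $k\ge3$ and $h=k+1$. Partition $H$ into sets $X,Y$ of size at least 2, and take $m/2$ copies each of $(X,Y)$ and $(Y,X)$. Here $\ell=k+1$, and two truth assignments satisfy all terms. By Propositions 3 and 4,

$$\frac{v(RL_{k+1})}{v(RL_k)}\ge\frac{m+2}{2h}\ge\frac{n}{192(k+1)^2}.$$

Bounding Procedures 1 and 2 of [1] use unions of subtours, which have level 0. Procedure 3 uses sets $S$ and $S\cup\{p\}$, where $p$ is an articulation point of a graph containing $\bar x$ and $S$ is a component left by its removal. These sets have level at most 1. Thus, with no complexity assumption, these three procedures can miss $v(RL)$ by a factor of order $n$, however their choices are made.

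## 3. The Complexity of the Restricted Lagrangean

The margin in Proposition 4 lets us admit further inequalities. Call an inequality *light* if it is valid for all tours and can be written, modulo (1), as

$$\sum_{2\le|S|\le n-2}\beta_S\,x[S]\ge\beta_0,\qquad\text{with }\beta_S\ge0\text{ and }\beta_0\le\tfrac32\sum_S\beta_S.$$

A clique tree inequality [7] with $p$ handles and $q$ teeth states that the sum of $x[S]$ over these $p+q$ sets is at least $p+(3q-1)/2$. Clique tree inequalities, and in particular comb inequalities, are therefore light.

**3.1. The main result.** We use the following theorem of Feige and Kilian [4], as derandomized by Zuckerman [11].

> For every $\theta>0$ it is NP-hard to distinguish graphs on $\nu$ vertices with chromatic number at most $\nu^\theta$ from those with independence number at most $\nu^\theta$.

This is the gap established in their proofs for the chromatic number. Those proofs work with the fractional chromatic number, which differs from the chromatic number by a factor of at most $1+\ln\nu$.

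**Proposition 5.** For every $\varepsilon\in(0,1)$ there is an $\varepsilon'>0$ with the following property. Consider problems with costs in $\{0,1,2\}$ satisfying the triangle inequality, with a given optimal assignment, and with

$$v(TSP)\ge n^{1-\varepsilon}v(AP)>0,\qquad v(LP)\ge(1-n^{-\varepsilon'})v(TSP).\tag{8}$$

Among these it is NP-hard to distinguish

(i) $v(RL)\ge(1-n^{-\varepsilon'})v(TSP)$, from

(ii) $v(RL)=v(AP)$.

This remains true if any family of light inequalities is added to (2) in RL.

*Proof.* Fix an integer $k\ge5/\varepsilon$, and take a graph from the theorem above with $\theta=1/k$. We may assume that its number $\nu$ of vertices is large. We apply the usual product construction.

The variables are the pairs $(i,a)$, where $1\le i\le k$ and $a$ is a vertex, together with two further sets $Z^+,Z^-$ of $\nu^2+1$ variables each. For each $k$-tuple of vertices $(a_1,\dots,a_k)$ let

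$$X=Z^+\cup\{(i,a_i):1\le i\le k\},\qquad Y=Z^-\cup\{(i,a):1\le i\le k,\ a\text{ adjacent to }a_i\}.$$

List $\nu$ copies of $(X,Y)$ and $\nu$ copies of its reverse $(Y,X)$. The assumptions of section 2 hold, and

$$h=\Theta(\nu^2),\quad g=2\nu^k,\quad m=2\nu^{k+1},\quad n=\Theta(\nu^{k+3}),\quad \ell\ge2\nu^2+2.$$

By Proposition 2, $v(TSP)/v(AP)=\Omega(\nu^{k-1})$ and $v(LP)\ge(1-O(1/\nu))v(TSP)$. This gives (8) with $\varepsilon'=1/(k+4)$.

Suppose the graph has a coloring with at most $\nu^{1/k}$ colors. For each $k$-tuple $(I_1,\dots,I_k)$ of color classes, the truth assignment $Z^+\cup\{(i,a):a\in I_i\}$ satisfies the terms of all tuples in $I_1\times\dots\times I_k$. Its complement satisfies their reverses. Proposition 3 applies with $K\le2\nu$, and gives

$$v(TSP)-v(RL)\le g+2\nu h=O(m/\nu).$$

This proves (i), which further inequalities cannot spoil.

Suppose instead that every independent set has at most $\nu^{1/k}$ vertices. Fix a truth assignment $E$. Let $I_i$ be the set of vertices $a$ such that $(i,a)\in E$ and $(i,a')\notin E$ for all neighbors $a'$ of $a$. Each $I_i$ is independent. Every tuple whose term is satisfied lies in $I_1\times\dots\times I_k$, so there are at most $\nu$ such tuples. The same count, applied to $H\setminus E$, bounds the satisfied reversed terms. Because of $Z^+$, no $E$ satisfies terms of both kinds.

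Hence $\sigma\le\nu^2$ and $\ell\ge2\sigma+2$. The vector $\hat x$ of Proposition 4 then satisfies (2) and every light inequality, and (ii) follows from Proposition 1. ‖

It follows that, unless P = NP, every polynomial procedure producing admissible multipliers fails to improve on $v(AP)$ at all for some problems satisfying (8) and (i).

**3.2. Unique optimal assignments.** The difficulty is not caused by zero costs or by a poor choice of $\bar x$. Replace $c$ by $n^2c+c^0$, where $c^0$ is 1 on the arcs of $\bar x$ and 2 elsewhere. The triangle inequality is preserved, and $\bar x$ becomes the only optimal assignment.

Admissible multipliers remain admissible after multiplication by $n^2$, and $c^0$ adds at most $2n$ to a tour. The positive components of $\hat x$ sum to at most $2n$, since each lies in a row or a column without negative entries. Hence $c^0\hat x\le3n$. After an arbitrarily small change of $\varepsilon$ and $\varepsilon'$, Proposition 5 therefore holds for these costs, with (ii) replaced by $v(RL)\le(1+1/n)v(AP)$.

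## 4. Polynomial Bounding Procedures

We now show that there is little room to strengthen Proposition 5. The first procedure uses the same kind of cutsets as Bounding Procedure 1 of [1], but starts from a particular dual solution of AP.

**Proposition 6.** Under the triangle inequality, one can find in polynomial time admissible multipliers whose bound $B$ satisfies $v(TSP)\le(n/2+1)B$.

*Proof.* Let $C_1,\dots,C_p$ be the subtours of $\bar x$. We may assume $2\le p\le n/2$. Allow a loop at each node, at the cost of the subtour through that node.

This does not lower $v(AP)$. Indeed, in an assignment with loops, replace each loop by its subtour. The result is a union of Eulerian components with at least two nodes each, and shortcutting turns it into an assignment without loops.

Hence we can compute optimal dual variables for AP with $u_i+v_i\le c(C)$ whenever $i$ lies on the subtour $C$. For $i,j$ on $C$, let $C_{ji}$ be the path of $C$ from $j$ to $i$, empty if $i=j$. Then

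$$v_j+c(C_{ji})+u_i\le c(C).\tag{9}$$

For $i\ne j$ this follows from $u_i+v_j\le c_{ij}\le c(C_{ij})$.

Shrink the subtours, and use the reduced costs $c_{ij}-u_i-v_j$ as lengths. Let $\Delta$ be the greatest distance in the shrunken graph, attained from a subtour $C$. For $0\le\theta<\Delta$, let $S_\theta$ be the union of the subtours at distance at most $\theta$ from $C$. Give each set $S$ the multiplier equal to the length of the interval $\{\theta:S_\theta=S\}$.

The multipliers of the sets that an arc leaves sum to at most its reduced cost, and no arc of $\bar x$ leaves any $S_\theta$. So the multipliers are admissible, and $B=v(AP)+\Delta$.

Join shortest paths from $C_1$ to $C_2$, from $C_2$ to $C_3$, and so on back to $C_1$. This closed walk has length at most $p\Delta$, and passes each shrunken node at most $p$ times. Lift it to the original graph by following each subtour from the point of entry to the point of exit. By (9), the lifted walk costs at most $p\Delta+p\,v(AP)=pB$. Adding $\bar x$ and shortcutting gives a tour of cost at most $(p+1)B$. ‖

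The next procedure is effective when the restriction loses very little.

**Proposition 7.** For arbitrary costs, one can find in polynomial time admissible multipliers whose bound $B$ satisfies

$$v(LP)-B\le n^2\bigl(v(LP)-v(RL)\bigr).$$

In particular, they are optimal whenever $v(RL)=v(LP)$.

*Proof.* Compute an optimal solution $x^*$ of LP [6], and let $\mathcal S$ be the family of nonempty proper sets with $x^*[S]\le2$. For the edge weights $x^*_{ij}+x^*_{ji}$, these are the cuts of at most twice the minimum value. Such cuts can be listed in polynomial time [9].

Solve the restricted Lagrangean for $\mathcal S$ alone, which is a linear program of polynomial size. Let $B$ be its value, and let $x^0$ be the corresponding minimizer in Proposition 1(i).

Every two-element set belongs to $\mathcal S$, so $x^0_{ij}+x^0_{ji}\le1$. Hence $x^0[S]=|S|-x^0(S,S)\ge2-n^2$ for all $S$. Put

$$x=(1-n^{-2})x^*+n^{-2}x^0.$$

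This vector satisfies (1), (3), and the inequalities (2) for $S\in\mathcal S$. For $S\notin\mathcal S$ we have $x[S]\ge2(1-n^{-2})+n^{-2}(2-n^2)=1$. So $v(RL)\le cx=(1-n^{-2})v(LP)+n^{-2}B$, which is the assertion. ‖

Finally, the hardness requires sets of unbounded level.

**Proposition 8.** For fixed $k$ and arbitrary costs, $v(RL_k)$ can be computed in polynomial time.

*Proof.* By the equivalence of separation and optimization [6], it suffices to minimize $x[S]$ over the sets of level at most $k$, for a given $x$ satisfying (3). Enumerate the possible sets of arcs of $\bar x$ leaving and entering $S$. There are $O(n^{2k})$ choices. For each, fix the sides of the ends of the chosen arcs, contract the other arcs of $\bar x$, and discard the choice if it is inconsistent. The chosen arcs contribute a constant, and all other remaining arcs are nonnegative. So what is left is an ordinary minimum cut problem. ‖

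## 5. The Symmetric Case

Let the costs be symmetric, and let $F$ be an optimal 2-matching, that is, a cheapest spanning simple 2-regular graph. For an edge vector $y$, let $y\{S\}$ be its total on the edges with exactly one end in $S$. Put

$$L'_w(y)=cy+\sum_Sw_S\bigl(1-\tfrac12y\{S\}\bigr).$$

Let $RL'$ be the problem of maximizing $L'_w(F)$ over those $w\ge0$ for which $F$ minimizes $L'_w$ among 2-matchings.

Any 2-matching can be oriented to give an assignment, and this turns $L'_w$ into $L_w$. Hence, if $\bar x$ is an orientation of $F$,

$$v(RL)\le v(RL')\le v(TSP).\tag{10}$$

The construction of section 2 depends on arcs that are free in one direction only. To do without them, we need terms that are hard to satisfy even approximately.

**5.1. Terms with small correlations.** We now regard a term as a set of literals on distinct variables, and write $\bar a$ for the negation of a literal $a$. A *partial assignment* is a map $\xi$ from literals to $\{-1,0,1\}$ with $\xi(\bar a)=-\xi(a)$. Let $\kappa(\xi)$ be the number of variables on which it is nonzero.

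We use two known results. The first is Proposition 15 of [3].

> For some $\psi>0$ it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least a fraction $\psi$ of the edges monochromatic.

Call graphs of the second kind *far from colorable*. The second result is Raz's parallel repetition theorem [10].

> If a two-prover one-round game with three possible answers per prover has value at most $1-\theta$, where $\theta>0$, then its $r$-fold repetition has value at most $2^{-\alpha r}$, where $\alpha>0$ depends only on $\theta$.

The covering by $6^r$ colorings in part (i) below comes from [3]; see also Theorem 2.4 of [2]. Encoding labels by orthogonal vectors and decoding from short lists is a standard device in hardness proofs. We also need the bound in (ii) to be proportional to $\kappa(\xi)$.

**Proposition 9.** Let $1/\eta\ge6$ be a fixed integer. From a 5-regular graph one can construct in polynomial time $h$ variables, an integer $K\ge6$, and a list of terms $T_j$, $j\in J$, with $Kh=\eta|J|$. Each term has at least two literals and occurs at least $1/\eta$ times. Moreover:

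(i) If the graph is 3-colorable, then $K$ truth assignments satisfy all the terms between them.

(ii) If it is far from colorable, there is a set $J_0\subseteq J$ with $|J_0|\le\eta|J|$ such that every partial assignment satisfies

$$\Phi(\xi):=\sum_{j\notin J_0}\max\{0,|\beta_j(\xi)|-3\eta\}\le\kappa(\xi)/4,$$

where $\beta_j(\xi)$ is the mean of $\xi$ over $T_j$. Also, $\Phi(\xi)=0$ if $\kappa(\xi)\le3$.

*Proof.* Let the graph be $(V,E)$. Consider the game in which a random edge is chosen, and each prover receives an independently chosen end of it and answers with a color. The provers win if they give equal colors to equal vertices, or different colors to different vertices.

If the first prover gives both ends of an edge $ab$ the same color, the question pairs $(a,a)$ and $(b,a)$ cannot both be won. For a graph far from colorable, the value is therefore at most $1-\psi/4$. The $r$-fold repetition then has value at most $\gamma^2$, where $\gamma=2^{-\alpha r/2}$.

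Put $q=\lceil\log_2r\rceil+1$. Since $\eta^{-3q}$ grows only polynomially in $r$, we can fix $r$ so that

$$2^r\ge1/\eta,\qquad 12\gamma\le\eta^{9+3q}.\tag{11}$$

Let $Z=V^r$. For $f\in E^r$ and $z\in Z$, write $z\sim f$ if $z_i$ is an end of $f_i$ for every $i$. By regularity, a random $z\sim f$ for a random $f$ is uniform on $Z$. A *coloring* $\tau$ of $f$ chooses, separately for each $i$, different colors for the two ends of $f_i$. There are $K=6^r$ colorings of $f$. Each gives a *label* $\tau(z)\in\{1,2,3\}^r$ to every $z\sim f$.

Put $d=4^r|E|^r$. Choose pairwise orthogonal vectors $\chi_\lambda\in\{-1,1\}^d$, one for each label $\lambda$, by taking distinct rows of a Hadamard matrix of order $4^r$ and repeating every column $|E|^r$ times. The variables are the pairs $(z,i)$ with $z\in Z$ and $1\le i\le d$, so $h=d|V|^r$.

The term of $(f,\tau)$ contains, for every $z\sim f$ and every $i$, the literal of $(z,i)$ with sign $\chi_{\tau(z)}(i)$. List it $M=4^r|V|^r/\eta$ times. Then $M|E|^r=h/\eta$, and so $Kh=\eta|J|$.

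(i) Take a proper 3-coloring, and apply a separate permutation of the colors in each of the $r$ coordinates. This gives $K$ labelings $\varphi$ of $Z$, and every coloring of every $f$ agrees with one of them. For each $\varphi$, give $(z,i)$ the sign $\chi_{\varphi(z)}(i)$. These $K$ truth assignments satisfy all terms.

(ii) For a labeling $\varphi$ of a subset of $Z$, let $\mu(\varphi)$ be the fraction of $Z$ that is labeled. Choose a random $f$ and independent random $z,z'\sim f$. Let $\mathrm{val}(\varphi)$ be the probability that $z,z'$ are both labeled and that some coloring of $f$ gives them these labels. Both provers may answer by an extension of $\varphi$, so $\mathrm{val}(\varphi)\le\gamma^2$.

Among the labelings with $\mathrm{val}(\varphi)\ge\gamma\mu(\varphi)$, which include the empty one, choose one with a largest domain $Z_0$. Then $|Z_0|\le\gamma|Z|$. The function val is superadditive over disjoint domains, so maximality gives

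$$\mathrm{val}(\varphi)\le\gamma\mu(\varphi)\quad\text{whenever the domain of }\varphi\text{ avoids }Z_0.\tag{12}$$

Let $J_0$ index the terms of those $f$ for which more than a fraction $\eta$ of the $z\sim f$ lie in $Z_0$. By Markov's inequality and (11), $|J_0|\le(\gamma/\eta)|J|\le\eta|J|$.

Fix $\xi$, and write $\kappa=\kappa(\xi)$. Let $\xi_z\in\{-1,0,1\}^d$ list its values on the positive literals of the variables $(z,i)$, and let $\kappa_z$ be the number of nonzero entries of $\xi_z$. Define lists

$$\Lambda_z=\{\lambda:|\chi_\lambda\cdot\xi_z|>\eta d\}\ \ (z\notin Z_0),\qquad\Lambda_z=\emptyset\ \ (z\in Z_0).$$

Orthogonality gives $\sum_\lambda(\chi_\lambda\cdot\xi_z)^2\le d\kappa_z$. Hence $|\Lambda_z|\le\kappa_z/(d\eta^2)\le\eta^{-2}$, and at most a fraction $\kappa/(h\eta^2)$ of the lists are nonempty.

Let $p(f,\tau)$ be the fraction of $z\sim f$ with $\tau(z)\in\Lambda_z$. If $j\notin J_0$ belongs to $(f,\tau)$, then $|\beta_j(\xi)|\le2\eta+p(f,\tau)$. So $j$ contributes to $\Phi$ only if $p(f,\tau)>\eta$, and it then contributes at most 1. Call such a coloring $\tau$ of $f$ *heavy*.

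We first bound the number of heavy colorings of one $f$. Choose $z^1,\dots,z^q\sim f$ independently. Then $\sum_\tau p(f,\tau)^q$ is the expected number of $\tau$ with $\tau(z^a)\in\Lambda_{z^a}$ for all $a$. There are at most $\eta^{-2q}$ choices for these $q$ labels. They determine $\tau$, except for two possibilities in each coordinate where all the $z^a$ coincide. Therefore

$$\sum_\tau p(f,\tau)^q\le\eta^{-2q}(1+2^{1-q})^r\le3\eta^{-2q},$$

and $f$ has at most $3\eta^{-3q}$ heavy colorings.

Next let $\omega$ be the fraction of $f$ that have a heavy coloring. Choose $\varphi(z)$ uniformly and independently from each nonempty list $\Lambda_z$. For a heavy coloring $\tau$ of $f$ and random $z,z'\sim f$, the probability that $\varphi$ agrees with $\tau$ on both is at least $\eta^2\cdot\eta^4$. Taking expectations in (12) gives

$$\omega\eta^6\le\gamma\kappa/(h\eta^2).$$

Combining the two estimates and using (11),

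$$\Phi(\xi)\le M|E|^r\,\omega\cdot3\eta^{-3q}\le3\gamma\eta^{-9-3q}\kappa\le\kappa/4.$$

Finally, if $\kappa\le3$, then $|\beta_j(\xi)|\le3/(2^rd)\le3\eta$ for all $j$. ‖

**5.2. The reduction.** Each term will be represented by two triangles, attached to opposite literals. A small weight between the two triangles absorbs all small correlations.

**Proposition 10.** Fix $\varepsilon\in(0,1/2)$. Consider problems with symmetric costs in $\{0,1,2\}$ satisfying the triangle inequality, and with a given optimal 2-matching $F$ whose orientation $\bar x$ is an optimal assignment. Among these it is NP-hard to distinguish

$$v(RL)\ge(1-\varepsilon)v(TSP)\qquad\text{from}\qquad v(RL')\le\varepsilon\,v(TSP).$$

Unless P = NP, neither $v(RL)$ nor $v(RL')$ can be approximated on such problems within any constant factor in polynomial time.

*Proof.* Apply Proposition 9 with $\eta\le\varepsilon/9$. For each variable take a triangle whose nodes are its two literals and one extra node. Call these $3h$ nodes the *variable nodes*. For each $j\in J$ take two further triangles $D_j^+,D_j^-$. There are $m=2|J|$ of these, and $6h\le Kh=\eta m/2$.

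Edges inside a triangle $D_j^\pm$ cost 0. The following edges cost 1:

- those from $D_j^+$ to the literals of $T_j$, and from $D_j^-$ to their negations;
- those from $D_i^+$ to $D_j^+$, and from $D_i^-$ to $D_j^-$, when $i\ne j$ and $T_i=T_j$.

All other edges cost 2. Nodes at distance 0 have equal costs to all other nodes, so the triangle inequality holds.

Let $F$ consist of all the triangles. Each edge costs at least the number of its ends that are variable nodes, with equality on $F$. Thus $F$ and $\bar x$ are optimal, with value $6h$.

A tour must leave every $D_j^\pm$. Visiting the triangles with equal term and equal sign consecutively shows that

$$m\le v(TSP)\le(1+\eta)m+6h\le(1+2\eta)m.\tag{13}$$

Suppose the graph is 3-colorable. Allot each $j$ to the first of the $K$ truth assignments that satisfies $T_j$. For each of these assignments form two sets. One consists of its true literals and the allotted $D_j^+$, and the other of its false literals and the allotted $D_j^-$. Let $\mathcal S$ consist of these $2K$ sets and the $m$ triangles $D_j^\pm$, and put $u=v=1$ on every node.

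The ends of an edge of cost 0 share two members of $\mathcal S$. The ends of an edge of cost 1 share at least one. Two nodes belonging to the same variable share none. So Proposition 1(ii) applies, and

$$v(RL)\ge(6h+6m)-\bigl(2K(h-1)+3m\bigr)-2m\ge(1-\eta)m.$$

By (13), this is at least $(1-\varepsilon)v(TSP)$.

Suppose now that the graph is far from colorable. We construct a vector $y$ such that

- $y-F$ is a nonnegative combination of differences $F'-F$, each $F'$ a 2-matching;
- $y\{S\}\ge2$ for all nonempty proper $S$;
- $cy\le9\eta m$.

For any $w$ feasible in $RL'$, the first two properties give $L'_w(F)\le L'_w(y)\le cy$. Hence $v(RL')\le9\eta m\le\varepsilon\,v(TSP)$.

Let $F_1$ be a 2-matching consisting of the triangles $D_j^\pm$ with $j\notin J_0$ and one cycle $C$ through all other nodes. We let $C$ visit the nodes of each of its triangles consecutively and use every edge $a\bar a$. Then $cF_1\le6h+4|J_0|$.

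For $j\notin J_0$ define two random exchanges on $F$. In both, choose a uniformly random oriented edge $pq$ of $D_j^+$ and another, $p'q'$, of $D_j^-$, and delete them.

1. In the first exchange, also choose distinct random literals $a,b\in T_j$. Delete $a\bar a$ and $b\bar b$, and insert $pa$, $qb$, $p'\bar a$, $q'\bar b$.
2. In the second exchange, insert $pp'$ and $qq'$.

Both exchanges produce 2-matchings. Let $\Delta_j$ and $\Delta'_j$ be the expected changes of the incidence vector. Their costs are 0 and 4. Put

$$y=F_1+\sum_{j\notin J_0}(\Delta_j+3\eta\Delta'_j).$$

The first property is clear, and $cy\le6h+2\eta m+6\eta m\le9\eta m$. All degrees in $y$ equal 2, and only the edges $a\bar a$ can be negative.

It remains to check the cuts. A node of $D_j^\pm$, $j\notin J_0$, has weight $2/3+2\eta\le1$ on the edges leaving its triangle, and hence at least 1 inside it. If $S$ splits this triangle, moving the lone node to the side of the other two does not increase $y\{S\}$. Should the move empty one side, that side was a single node, with cut value 2. So we may assume that none of these triangles is split.

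If $C$ lies on one side of the cut, no negative edge crosses it. Some triangle on the other side sends weight 2 to $C$, so $y\{S\}\ge2$.

Otherwise put $\xi(a)=1_S(a)-1_S(\bar a)$ and $\kappa=\kappa(\xi)$. The cycle $C$ crosses the cut at least $\max\{2,\kappa\}$ times. For $j\notin J_0$, let $\delta^\pm\in\{0,1\}$ indicate whether $D_j^\pm$ lies in $S$. For each $a\in T_j$,

$$|\delta^+-1_S(a)|+|\delta^--1_S(\bar a)|-|\xi(a)|\ \ge\ -(\delta^+-\delta^-)\,\xi(a).$$

This is an equality if $\xi(a)\ne0$, and is trivial otherwise. The value $\Delta_j\{S\}$ is twice the mean of the left side over $T_j$. Hence

$$\Delta_j\{S\}\ge-2(\delta^+-\delta^-)\beta_j(\xi),\qquad\Delta'_j\{S\}=2|\delta^+-\delta^-|.$$

Summing over $j\notin J_0$ gives

$$y\{S\}\ge\max\{2,\kappa\}-2\Phi(\xi).$$

By Proposition 9(ii), this is at least 2 if $\kappa\le3$, and at least $\kappa/2\ge2$ if $\kappa\ge4$.

By (10), both restricted bounds are thus at least $(1-\eta)m$ in the first case and at most $9\eta m$ in the second. Since $\eta$ can be arbitrarily small, the last assertion follows. ‖

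We do not know whether the constant factor in Proposition 10 can be replaced by a power of $n$.

## References

[1] E. Balas and N. Christofides: "A Restricted Lagrangean Approach to the Traveling Salesman Problem." Report DRC-70-4-79, Carnegie-Mellon University, 1979; *Mathematical Programming*, 21, 1981, p. 19-46.

[2] J. Chuzhoy, D. H. K. Kim and R. Nimavat: "Almost Polynomial Hardness of Node-Disjoint Paths in Grids." arXiv:1711.01980, 2017.

[3] U. Feige, M. M. Halldórsson, G. Kortsarz and A. Srinivasan: "Approximating the Domatic Number." *SIAM Journal on Computing*, 32, 2002, p. 172-195.

[4] U. Feige and J. Kilian: "Zero Knowledge and the Chromatic Number." *Journal of Computer and System Sciences*, 57, 1998, p. 187-199.

[5] M. Fischetti and P. Toth: "An Additive Bounding Procedure for the Asymmetric Travelling Salesman Problem." *Mathematical Programming*, 53, 1992, p. 173-197.

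[6] M. Grötschel, L. Lovász and A. Schrijver: *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[7] M. Grötschel and W. R. Pulleyblank: "Clique Tree Inequalities and the Symmetric Travelling Salesman Problem." *Mathematics of Operations Research*, 11, 1986, p. 537-569.

[8] S. T. McCormick, M. R. Rao and G. Rinaldi: "Easy and Difficult Objective Functions for Max Cut." *Mathematical Programming*, 94, 2003, p. 459-466.

[9] H. Nagamochi, K. Nishimura and T. Ibaraki: "Computing All Small Cuts in an Undirected Network." *SIAM Journal on Discrete Mathematics*, 10, 1997, p. 469-481.

[10] R. Raz: "A Parallel Repetition Theorem." *SIAM Journal on Computing*, 27, 1998, p. 763-803.

[11] D. Zuckerman: "Linear Degree Extractors and the Inapproximability of Max Clique and Chromatic Number." *Theory of Computing*, 3, 2007, p. 103-128.
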